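# A Short Proof of Existence and Uniqueness of High-Voltage Equilibria in Consensus-Based DC Microgrids Under a Corrected Load Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the theorem of Nahata and Ferrari-Trecate on the steady-state voltages of connected DC microgrids with current sharing, voltage balancing, and ZIP (constant impedance, current, and power) loads. Its load condition is printed with a vector norm, and a two-node network shows that its first statement is false in that form. We prove this statement with the induced matrix norm instead, keeping the original constants, which are then sharp. The other two statements are proved as printed, one of them without its additional hypothesis. The proof consists of one energy identity and one inequality, and its only external tool beyond linear algebra is the contraction principle. The same lines cover a weaker load condition involving both norms.

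## I. INTRODUCTION

In an islanded DC microgrid (DCmG), distributed generation units (DGUs) are expected to supply the loads in proportion to their ratings while holding a weighted average of the voltages at a set value. Consensus-based regulators can achieve such goals when the loads are linear [4]. Constant-power loads make the steady-state equations nonlinear, and the existence of a suitable equilibrium must then be either assumed, as in [5], or proved.

Nahata and Ferrari-Trecate address this question in [1, Theorem 1], which places a unique voltage solution in an explicit box and identifies two regions without solutions. A proof appears in the extended version [2, Theorem III.1], where the theorem is called the main result. That proof uses an appendix lemma to find the range of a nonsymmetric network matrix, constructs an orthogonal basis, and arrives at a fixed-point equation. It then takes the nonlinear analysis from Supplementary Theorem 1 of Simpson-Porco, Dörfler, and Bullo [3].

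Fixed-point methods are well established for power-flow equations. Contraction arguments are used in [3], [6], [7], and for DC networks with ZIP loads in [8]. Normalization by the voltages obtained without power loads appears in [3], [7], and the matrix-norm condition used below is the analogue of the one in [7]. Weaker conditions are obtained from Brouwer's theorem in [9], and from Brouwer's theorem together with a uniqueness result for holomorphic maps in [10].

### A. Paper Contributions

First, we give a self-contained proof that shortens both halves of the argument in [2]. The nonsymmetric part of the network matrix disappears from the quadratic form on the directions that preserve voltage balancing, so one identity replaces the range lemma and the basis construction. A single inequality then gives invariance of the box, contraction, and the surrounding solution-free region. It replaces the theorem imported from [3].

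Second, we correct the statement. **Statement 1) of [1, Theorem 1] is false as printed**, as shown in Section IV. We prove it with $\|P_{cri}[P_L^*]\|_\infty$ in place of $\|P_{cri}P_L^*\|_\infty$, and more generally under a condition on both quantities. Statements 2) and 3) need no correction. The separate stability theorem of [1] is not treated here.

Section II sets up the equations, Section III contains the theorem and its proof, and Section IV gives the examples.

### B. Preliminaries and notation

For $x\in\mathbb R^N$, we write $[x]=\operatorname{diag}(x)$, $x^{-1}$ for the entrywise reciprocal, and $\min x$ for the smallest entry. Vector inequalities hold entrywise. The all-ones vector is $\mathbf 1$, the identity matrix is $\mathbf I$, and $H^1=\{x:\mathbf 1^Tx=0\}$. The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the induced norm $\|A\|=\max_i\sum_j|A_{ij}|$ of a matrix. If $A$ is injective and $b$ lies in its range, then $Ax=b$ is equivalent to $x=A^\dagger b$, where $A^\dagger$ is the pseudoinverse.

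We use Banach's contraction principle: a map of a nonempty closed subset of $\mathbb R^N$ into itself with Lipschitz constant less than one has a fixed point.

## II. DCmG MODEL IN STEADY STATE

*Network and loads:* The DCmG is a connected graph on $N$ nodes, with incidence matrix $B$ and a diagonal matrix $R$ of positive line resistances. Its Laplacian $\mathcal L_e=BR^{-1}B^T$ is positive semidefinite, with kernel spanned by $\mathbf 1$. At voltages $V$ with nonzero entries, Kirchhoff's laws give the DGU currents

$$I_t=\mathcal L_eV+Y_LV+\bar I_L+[V^{-1}]P_L^*.$$

Here $Y_L$ is the nonnegative diagonal matrix of load conductances, and $\bar I_L,P_L^*\in\mathbb R^N$ collect the constant currents and powers.

*Control objectives:* As in [1], the rated currents $s=I_t^s$ and the references $V_{ref}$ are positive vectors. Voltage balancing means $s^TV=s^TV_{ref}$. Current sharing means that $I_t$ is a multiple of $s$, that is, $\Pi I_t=0$ with

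$$\Pi=\mathbf I-\frac{s\mathbf 1^T}{\mathbf 1^Ts}.$$

This matrix is written $\mathcal L_t[I_t^s]^{-1}$ in [1]. Since $\Pi\mathcal L_e=\mathcal L_e$, the two objectives together read

$$\tilde{\mathcal L}V=\tilde I-\tilde{\mathcal L}_t[V^{-1}]P_L^*,\tag{1}$$

where

$$\tilde{\mathcal L}=\begin{bmatrix}\mathcal L_e+\Pi Y_L\\ s^T\end{bmatrix},\qquad
\tilde I=\begin{bmatrix}-\Pi\bar I_L\\ s^TV_{ref}\end{bmatrix},\qquad
\tilde{\mathcal L}_t=\begin{bmatrix}\Pi\\ \mathbf 0\end{bmatrix}.$$

Equation (1) is the subject of [1, Theorem 1].

## III. ANALYSIS OF EQUILIBRIA

### A. Problem formulation

Following [1], set $V^*=\tilde{\mathcal L}^\dagger\tilde I$, suppose that $[V^*]$ is invertible, and put

$$P_{cri}=4[V^*]^{-1}\tilde{\mathcal L}^\dagger\tilde{\mathcal L}_t[V^*]^{-1}.$$

We measure the loading by a vector norm and by a matrix norm:

$$\Delta=\|P_{cri}P_L^*\|,\qquad \Gamma=\|P_{cri}[P_L^*]\|.$$

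Since $P_L^*=[P_L^*]\mathbf 1$, we have $\Delta\le\Gamma$. For $0\le\delta_-<\delta_+\le1$, define

$$\begin{aligned}
\mathcal H(\delta_-)&=\{V:\ \|[V^*]^{-1}V-\mathbf 1\|\le\delta_-\},\\
\mathcal I&=\{V\notin\mathcal H(\delta_-):\ [V^*]^{-1}V>(1-\delta_+)\mathbf 1\},\\
\mathcal J&=\{V:\ V\le(1-\delta_+)V^*\}.
\end{aligned}$$

For $V^*>0$, the case intended in [1], these are exactly the sets defined there. In particular, $\mathcal H(\delta_-)$ is then the box $(1-\delta_-)V^*\le V\le(1+\delta_-)V^*$.

### B. Existence and uniqueness

**Theorem 1. (Location of the voltage solutions).** *Let $[V^*]$ be invertible and let $0\le\delta_-<\delta_+\le1$.*

*1) If*

$$\Delta\le4\delta_-\delta_+\quad\text{and}\quad\Gamma\le4(1-\delta_-)(1-\delta_+),\tag{2}$$

*then (1) has exactly one solution in $\mathcal H(\delta_-)$ and none in $\mathcal I$. In particular, this holds when $\Gamma<1$ and $\delta_\pm$ are the two roots of $\Gamma=4\delta(1-\delta)$.*

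*2) If $P_L^*=0$, the only solution of (1) is $V^*$.*

*3) No solution of (1) lies in $\mathcal J$.*

*Proof.* **Linear part.** Suppose $\tilde{\mathcal L}z=0$. The last row gives $s^Tz=0$, hence $z^T\Pi=z^T$. The other rows then give

$$0=z^T(\mathcal L_e+\Pi Y_L)z=z^T\mathcal L_ez+z^TY_Lz.$$

Both terms are nonnegative, so $z$ is a multiple of $\mathbf 1$, and $s^Tz=0$ forces $z=0$. Thus $\tilde{\mathcal L}$ is injective.

Because $\mathbf 1^T\mathcal L_e=\mathbf 1^T\Pi=0$, the vector $\tilde I$ and the columns of $\tilde{\mathcal L}$ and $\tilde{\mathcal L}_t$ lie in the $N$-dimensional space $H^1\times\mathbb R$. By injectivity, this space is the range of $\tilde{\mathcal L}$. Hence $\tilde{\mathcal L}V^*=\tilde I$, and multiplying (1) by $[V^*]^{-1}\tilde{\mathcal L}^\dagger$ gives an equivalent equation for $u=[V^*]^{-1}V$:

$$u=F(u):=\mathbf 1-\tfrac14P_{cri}[P_L^*]\,u^{-1}.\tag{3}$$

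Statement 2) follows. Also, every solution satisfies $s^TV=s^TV_{ref}=s^TV^*>0$, whereas $V\in\mathcal J$ implies $s^TV\le(1-\delta_+)s^TV^*<s^TV^*$. This proves 3).

**Nonlinear part.** Assume (2), and let $\mathcal B=\{u:\|u-\mathbf 1\|\le\delta_-\}$. For $u\in\mathcal B$ and *any* $w>0$, we have $|u_i^{-1}-w_i^{-1}|=|u_i-w_i|/(u_iw_i)$ and $u_i\ge1-\delta_->0$. The bound on $\Gamma$ therefore yields

$$\|F(u)-F(w)\|\le\frac{1-\delta_+}{\min w}\,\|u-w\|.\tag{4}$$

We apply (4) three times.

- Take $w=\mathbf 1$. Since $\|F(\mathbf 1)-\mathbf 1\|=\Delta/4$, we get $\|F(u)-\mathbf 1\|\le(1-\delta_+)\delta_-+\delta_-\delta_+=\delta_-$. So $F$ maps $\mathcal B$ into itself.
- Take $w\in\mathcal B$. The factor in (4) is at most $(1-\delta_+)/(1-\delta_-)<1$. So $F$ has a fixed point $\bar u\in\mathcal B$.
- Take $u=\bar u$ and any fixed point $w>(1-\delta_+)\mathbf 1$, which includes every fixed point in $\mathcal B$. The left side of (4) is $\|\bar u-w\|$ and the factor is less than one. So $w=\bar u$.

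This proves the first claim of 1). Finally, for $\Gamma<1$ the roots of $\Gamma=4\delta(1-\delta)$ are distinct, lie in $[0,1]$, and sum to one. Both right-hand sides in (2) then equal $\Gamma$, and (2) holds because $\Delta\le\Gamma$. ∎

**Remark 1. (Relation to the printed statement).** In [1] and [2], the hypothesis is $\Delta<1$, and $\delta_\pm$ solve $\Delta=4\delta(1-\delta)$. Theorem 1 gives statements 2) and 3) for these values, and shows that the hypothesis $(1-\delta_+)V^*<V_{ref}$ attached there to 3) is unnecessary. It gives the printed statement 1) whenever $\Gamma=\Delta$. This equality holds if each row of $P_{cri}[P_L^*]$ has entries of one sign, as happens for the corresponding matrix in [3] with inductive loads. Here, however, $\Pi s=0$ implies $P_{cri}[V^*]s=0$. For $V^*>0$, every nonzero row of $P_{cri}$ thus contains both signs, and large loads can cancel in $\Delta$.

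**Remark 2. (Why one inequality suffices).** The usual Lipschitz estimate applies the same lower bound to $u$ and $w$. It gives uniqueness only where $\min u>\sqrt\Gamma/2$; compare [8, Lemma 2]. On the rest of $\{u>(1-\delta_+)\mathbf 1\}$, the map $F$ need not be a contraction. Keeping one argument in $\mathcal B$ and leaving the other free covers this entire unbounded region, so no separate exclusion argument is needed.

**Remark 3. (Loads with $\Gamma\ge1$).** Condition (2) can be met whenever $\sqrt\Delta+\sqrt\Gamma<2$. Indeed, the quadratic

$$q(\delta)=(1-\delta)\Delta+\delta\Gamma-4\delta(1-\delta)$$

is nonnegative at $0$ and $1$, and negative for $\sqrt\Delta/2<\delta<1-\sqrt\Gamma/2$. Hence $q(\delta)=4(\delta-\delta_-)(\delta-\delta_+)$ with $0\le\delta_-<\delta_+\le1$. Evaluating at $0$ and $1$ gives (2) with equalities. This square-root criterion is known for AC power flow; see [9] and [10, (3.11)]. The longer analysis of [10] allows a still weaker condition.

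## IV. EXAMPLES

Consider two DGUs joined by a line of unit resistance, with $s=V_{ref}=\mathbf 1$, $Y_L=3\mathbf I$, and $\bar I_L=0$. Writing $E=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$, we have $\Pi=\frac12E$ and $\mathcal L_e+\Pi Y_L=\frac52E$. Since $\tilde{\mathcal L}\mathbf 1=\tilde I$ and $\tilde{\mathcal L}E=10\tilde{\mathcal L}_t$, it follows that $V^*=\mathbf 1$ and $P_{cri}=0.4E$. For $P_L^*=(p_1,p_2)^T\ge0$,

$$\Delta=0.4\,|p_1-p_2|,\qquad\Gamma=0.4\,(p_1+p_2).$$

The solutions of (1) are the vectors $V=(1-x,1+x)^T$ with $x\neq\pm1$ and

$$10x=\frac{p_1}{1-x}-\frac{p_2}{1+x}.\tag{5}$$

*Failure of the printed statement:* Let $(p_1,p_2)=(2,1.1)$. Then $\Delta=0.36<1$, and the deviations prescribed in [1] are $\delta_-=0.1$ and $\delta_+=0.9$. Equation (5) becomes

$$x(0.69-x^2)=0.09.$$

For $|x|\le0.1$ the left side is at most $0.069$, so $\mathcal H(0.1)$ contains no solution. At $x=0.15$ the left side exceeds $0.1$, so there is a solution with $0.1<x<0.15$, and it lies in $\mathcal I$. Both assertions of the printed statement 1) fail.

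Theorem 1 does apply to this network. We have $\Gamma=1.24$, and (2) holds with $\delta_-=0.15$ and $\delta_+=0.6$. The solution just found is therefore the only one with both voltages above $0.4$.

*A smaller threshold on $\Delta$ does not help:* Let $p_1=p_2=p\in(0,5)$. Then $\Delta=0$, yet (5) has the solutions $x=0$ and $x=\pm\sqrt{1-p/5}$. All three give positive voltages, and they approach one another as $p\to5$. So no bound on $\Delta$ alone guarantees uniqueness in a prescribed neighborhood of $V^*$.

*Sharpness of the corrected statement:* Let $p_2=0$. Then (5) reads $4x(1-x)=\Gamma$, which has no solution for $\Gamma>1$. For $0<\Gamma<1$ its solutions are $x=\delta_-$, on the boundary of $\mathcal H(\delta_-)$, and $x=\delta_+$, on the boundary of $\{V>(1-\delta_+)V^*\}$. Thus neither the threshold $1$ nor the two deviations can be improved in terms of $\Gamma$ alone.

## V. CONCLUSIONS

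With its load condition expressed through the matrix norm, the existence and uniqueness theorem of [1] follows from an energy identity and three uses of inequality (4). The proof applies to every connected network and retains the original constants. The two-node examples show that these constants are sharp and that the vector norm alone cannot support the first statement.
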